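\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\fC}{\mathfrak C}

\begin{document}

\title{How much can a receiver gain\\ by decoding quantum interference?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver facing very strong interference from a classical sender can decode the interference and cancel it. We ask what remains of this effect for finite-dimensional channels with quantum inputs, when each sender--receiver pair uses its own entanglement or sends qubits. Suppose that the first pair operates at the entanglement-assisted capacity of its interference-free link, and that this link has a unique optimal input. We prove that the second pair can exceed the rate of treating interference as noise by at most $H(X|G)$, where $G$ is the output of the link and $X$ is the classical variable that the link completely dephases. For every such link, some interference channel attains the bound. The gain is zero for every link that is injective as a linear map, however noisy. At the quantum capacity of a degradable link with a unique optimal input, the gain is zero whenever the interference travels through the environment of the link. We also obtain a single-letter entanglement-assisted sum capacity for every one-sided channel whose direct link is degradable, or is an erasure channel with erasure probability at most $2/3$. The constant $2/3$ is sharp.
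\end{abstract}

\section{Introduction}

Interference differs from noise in that it comes from a codebook. Carleial observed that a receiver who hears the unwanted sender well enough can identify her codeword, after which it does him no harm \cite{Carleial}. Both pairs then communicate as if they were alone. Savov, Fawzi, Wilde, Sen and Hayden proved that this ``very strong'' interference theorem holds for channels with classical inputs and quantum outputs \cite{SFWSH,FHSSW}. They also defined interference channels with quantum inputs, and proposed the study of their quantum and entanglement-assisted capacities.

We ask whether Carleial's effect exists for these two tasks. There are reasons to doubt it: two receivers cannot both recover the same qubits, and only the intended receiver holds the entanglement that unlocks a superdense code. These reasons do not settle the matter, because the other receiver does not need the message. He can profit from any correlation among the interfering signals, and the sender may design her code to supply such correlations. The question is how much useful structure a code can have without losing rate.

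Later work on quantum interference channels has mostly concerned achievability. The Han--Kobayashi region was established for classical inputs in \cite{Sen,HMW}, and inner bounds for sending qubits appear in \cite{CNS}. Entanglement between the two \emph{senders} of a classical channel, a resource that we do not allow, is studied in \cite{QS,HMAD}. For classical channels, the best rate of one pair when the other operates at capacity is Costa's corner point problem \cite{Costa}.

The closest work to ours is the solution of that problem for weak Gaussian interference by Polyanskiy and Wu \cite{PW}. They combine the fact that good codes have nearly memoryless outputs \cite{SV} with the continuity of entropy in a transportation distance. We follow this plan, using the hybrid argument of Leung and Smith \cite{LS} in a form related to the quantum Wasserstein distance \cite{DMTL}. The classical argument needs a weak cross link, since it controls only what the intended receiver sees. Our new step is to control the input and the environment of a good quantum code, so that no comparison between the two receivers is assumed.

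Section~\ref{sec:summary} summarizes the results, and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:link} describes the capacity-achieving inputs of a single link. We apply this description to interference channels in Section~\ref{sec:qic} and list open problems in Section~\ref{sec:discussion}. The Appendix states the published results that we use.

\section{Summary of results}
\label{sec:summary}

All systems are finite-dimensional. Theorem~\ref{thm:ea} bounds the entanglement-assisted rate of the second pair whenever the first pair operates at the entanglement-assisted capacity of its interference-free link. If the link has a unique optimal input, the largest possible gain over treating interference as noise is exactly $H(X|G)$. A gain is therefore possible precisely when the link contains a classical variable that its own receiver cannot read perfectly.

Theorem~\ref{thm:q} treats qubits. It assumes that the first pair operates at the quantum capacity of a degradable link, that all optimal inputs leave the environment in the same state, and that the interference travels through this environment. The gain is then zero. Corollaries~\ref{cor:corner} and~\ref{cor:carleial} turn these results into a corner point for one-sided channels and a criterion for harmless two-sided interference.

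Theorem~\ref{thm:sum} drops the requirement that a pair operate at capacity. It gives the entanglement-assisted sum capacity of one-sided channels with an arbitrary cross link, for a class of direct links that includes all degradable channels.

\section{Preliminaries}
\label{sec:prelim}

\subsubsection{Notation}
We write $H$ for von Neumann entropy and $D$ for relative entropy, in bits. A channel $\cL^{A\to G}$ has an isometric extension $V\colon A\to GE$ and a complementary channel $\cL^c$ with output $E$. If $T$ purifies the input $\rho$, put
\begin{align*}
I_c(\rho,\cL)&=I(T\rangle G)=H(\cL\rho)-H(\cL^c\rho),\\
I(\rho,\cL)&=I(T;G)=H(\rho)+I_c(\rho,\cL).
\end{align*}
The function $I(\cdot,\cL)$ is concave, and its maximum is the entanglement-assisted capacity $C_E(\cL)$ \cite{BSST}. The quantum capacity $Q(\cL)$ is both the limit and the supremum of $\frac1n\max I_c(\cdot,\cL^{\ox n})$ \cite{Devetak}. The channel is \emph{degradable} if $\cL^c=\cD\cL$ for a channel $\cD$. In that case $I_c(\cdot,\cL)$ is concave and its maximum is $Q(\cL)$ \cite{DS,YHD}.

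A state $\omega$ on $n$ sites has marginals $\omega_i$ and \emph{total correlation}
\[
J(\omega)=\sum_iH(\omega_i)-H(\omega)=D(\omega\|\omega_1\ox\cdots\ox\omega_n).
\]
Product channels cannot increase $J$. Naming states by their systems, we have
\begin{align}
I(\rho,\cL^{\ox n})&=\sum_iI(\rho_i,\cL)\nonumber\\
&\qquad-J(A^n)-J(G^n)+J(E^n),\label{eq:subI}\\
I_c(\rho,\cL^{\ox n})&=\sum_iI_c(\rho_i,\cL)-J(G^n)+J(E^n).\label{eq:subQ}
\end{align}
A subscript such as $i$ or $>i$ on a map lists the sites on which it acts.

\subsubsection{Definitions}
A quantum interference channel is a channel $\cN^{A_1A_2\to B_1B_2}$ \cite{SFWSH}. Let $\cN^{(k)}$ be its marginal at Receiver~$k$. When Sender~1 emits independent copies of $\rho$, the second pair sees the memoryless channel
\[
\cM_\rho=\cN^{(2)}(\rho\ox\,\cdot\,).
\]
The capacities of $\cM_\rho$ are the rates of \emph{treating interference as noise}.

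\begin{definition}
A channel $\cL^{A_1\to G}$ is a \emph{direct link} for the first pair if $\cN^{(1)}=\Lambda(\cL\ox\id)$ for some channel $\Lambda^{GA_2\to B_1}$. It \emph{splits} $\cN$ if, in addition, $\cN^{(2)}=\Lambda'(\cL^c\ox\id)$ for some channel $\Lambda'^{\,EA_2\to B_2}$. The definitions for the second pair are symmetric.
\end{definition}

A direct link describes the signal before the interference is mixed in. In the Gaussian model $Y_1=X_1+Z_1+aX_2$ it would be $X_1\mapsto X_1+Z_1$. Its capacities bound the rates of the first pair, and interference is harmless to that pair if the bound is reached.

\begin{definition}
The channel $\cN$ is \emph{one-sided}, with direct link $\cL$, if $\cN^{(1)}=\cL\ox\Tr_{A_2}$.
\end{definition}

A one-sided channel is always split by its direct link. Indeed, $V\ox I_{A_2}$ extends $\cN^{(1)}$ with environment $EA_2$, so $B_2$ can be produced from $EA_2$ by the uniqueness of isometric extensions \cite{ESW}.

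\subsubsection{Information processing task}
In an \emph{entanglement-assisted} code, each pair shares an arbitrary state, and these two states are independent. Each sender conveys a uniform classical message to her receiver. In a \emph{quantum} code there is no assistance. Each sender prepares a pure state of a reference and $n$ channel inputs, and her receiver must produce a system that is nearly maximally entangled with the reference. A rate pair is achievable if it can be approached with vanishing errors.

The following is the analogue of Ahlswede's multi-letter formula \cite{Ahlswede}. Let $\rho$ and $\xi$ be states on $A_1^n$ and $A_2^n$, purified by $T_1$ and $T_2$. Evaluate on $\cN^{\ox n}$ the quantities $I_k=I(T_k;B_k^n)$ for the assisted task, and $I_k=I(T_k\rangle B_k^n)$ for the quantum task.

\begin{proposition}\label{prop:multi}
For all $n,\rho,\xi$, the rates $R_k=\max\{I_k/n,0\}$ are achievable. Conversely, for every achievable pair there is a sequence of inputs with $I_k\ge nR_k-o(n)$ for $k=1,2$.
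\end{proposition}

\begin{proof}
Regard $n$ uses as one block. Each pair independently draws a code from Fact~3 for the block channel obtained by fixing the other input at $\xi$ or $\rho$. The error of one pair is an affine function of the input state of the other, and that state is on average close to a tensor power. Both expected errors therefore vanish, and some pair of codes has both errors small.

For the converse, let $\rho$ and $\xi$ be the average inputs of a code. In the assisted task, let $M$ be the message of Sender~$k$ and $W$ the entangled share of her receiver. Fano's inequality gives $nR_k\le I(MW;B_k^n)+o(n)$. The system $MW$ extends $A_k^n$ and can thus be produced from $T_k$, so $I(MW;B_k^n)\le I_k$. In the quantum task, apply data processing and Fact~1 to the decoded state.
\end{proof}

\section{Capacity-achieving inputs for a single link}
\label{sec:link}

Fix a channel $\cL^{A\to G}$. Let $f$ denote either $I$ or, when $\cL$ is degradable, $I_c$. Put $c=\max f(\cdot,\cL)$. The set $\cO$ of maximizers is compact and convex, so it contains a state $\sigma$ whose support $A_0$ contains the supports of all the others. We write $\beta=\cL\sigma$ and $\gamma=\cL^c\sigma$.

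A sequence of states $\rho$ on $A^n$ is \emph{good} if $f(\rho,\cL^{\ox n})\ge nc-o(n)$. We shall determine good sequences up to changes that affect neither receiver's rate.

\subsection{Changing one site at a time}

A \emph{$\delta$-chain} is a list of states $\omega^0,\dots,\omega^n$ on $n$ sites such that consecutive states have the same marginal outside a single site, and
\[
\sum_{j=1}^n\tfrac12\|\omega^j-\omega^{j-1}\|_1\le\delta n .
\]
For two sequences of states, write $\rho\approx\rho'$ if they are joined by a bounded number of $\delta$-chains with $\delta\to0$. Product channels preserve this relation.

\begin{lemma}\label{lem:chain}
Let $\Theta^{SS'\to B}$ be a channel, let $\rho\approx\rho'$ on $S^n$, and let $\psi$ be any sequence of states on $TS'^n$. Then $H(TB^n)$ and $H(B^n)$ differ by $o(n)$ between the states $\Theta^{\ox n}(\rho\ox\psi)$ and $\Theta^{\ox n}(\rho'\ox\psi)$.
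\end{lemma}

\begin{proof}
Consider one step of a chain, at site $i$ and of trace distance $\epsilon$. The two outputs agree outside $B_i$. The difference of their entropies is therefore a difference of conditional entropies of $B_i$, which Fact~1 bounds by $2\epsilon\log\dim B+g(\epsilon)$. Since $g$ is concave and increasing, a whole $\delta$-chain changes the entropy by at most $n[2\delta\log\dim B+g(\delta)]$.
\end{proof}

In particular, if $\rho$ is good and $\rho\approx\rho'$, then $\rho'$ is good.

\begin{lemma}\label{lem:support}
Every good sequence is related by $\approx$ to one supported on $A_0^{\ox n}$. For a state $\rho$ with this support, put $D_A=D(\rho\|\sigma^{\ox n})$, $D_G=D(\cL^{\ox n}\rho\|\beta^{\ox n})$ and $D_E=D((\cL^c)^{\ox n}\rho\|\gamma^{\ox n})$. Then
\begin{equation}\label{eq:deficit}
nc-f(\rho,\cL^{\ox n})=
\begin{cases}
(D_A-D_E)+D_G,&f=I,\\
D_G-D_E,&f=I_c.
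\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ project onto $A_0$, and put $\ell_i=\Tr(I-\Pi)\rho_i$. By \eqref{eq:subI} or \eqref{eq:subQ} and concavity, the average marginal of a good sequence has all its limit points in $\cO$. Hence $\sum_i\ell_i=o(n)$. Apply the channel
\[
Y\mapsto\Pi Y\Pi+\Tr[(I-\Pi)Y]\,\sigma
\]
to the sites in turn. By the gentle measurement lemma, step $i$ has trace distance at most $2\sqrt{\ell_i}$. These distances sum to $o(n)$.

For the identity, substitute $H(\omega)=-D(\omega\|\omega')-\Tr\omega\log\omega'$ for each entropy, with $\omega'$ the corresponding tensor power. We find that $f(\rho,\cL^{\ox n})$ plus the right side of \eqref{eq:deficit} equals $\sum_i\Tr\rho_iZ$, for a fixed Hermitian operator $Z$ on $A_0$. Take $n=1$ and $\rho=\sigma+tY$, with $Y$ Hermitian and traceless on $A_0$. The relative entropies are $O(t^2)$ and $t=0$ is a maximum, so $\Tr YZ=0$. Thus $Z$ is a multiple of $\Pi$, and evaluation at $\sigma$ gives $Z=c\Pi$.
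\end{proof}

From now on in this section, we restrict $A$, $G$ and $E$ to the supports of $\sigma$, $\beta$ and $\gamma$. Each case of \eqref{eq:deficit} contains a loss of relative entropy under a product channel. The next lemma distributes such a loss over the sites.

\begin{lemma}\label{lem:recover}
Let $\Phi$ be a channel, let $\pi$ and $\Phi\pi$ be faithful states, and let $\cR$ be the recovery channel of Fact~2. Put $\Psi=\cR\Phi$. Let $\mathcal A$ be a linear map that vanishes on the fixed points of $\Psi$. There is a constant $\kappa$ such that, for every $n$ and every state $\omega$ on $n$ sites,
\[
\sum_i\tfrac12\|\mathcal A_i\Phi_{>i}\,\omega\|_1\le\kappa\sqrt{nd},
\]
where $d=D(\omega\|\pi^{\ox n})-D(\Phi^{\ox n}\omega\|(\Phi\pi)^{\ox n})$.
\end{lemma}

\begin{proof}
Apply $\Phi$ to the sites $n,n-1,\dots,1$. At each step the reference state is a product, so the recovery channel is $\cR$ acting on the current site. Summing Fact~2 over the steps gives
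\[
\sum_i\Big(\tfrac12\|(\id-\Psi)_i\Phi_{>i}\,\omega\|_1\Big)^2\le d .
\]
The hypothesis on $\mathcal A$ means that $\mathcal A=\mathcal K(\id-\Psi)$ for a linear map $\mathcal K$ on one site. Take $\kappa=\|\mathcal K\|_\diamond$ and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Entanglement-assisted codes}

Let $f=I$. Consider the algebra on $A_0$ generated by the operators $\cL^*(b)$, which are the observables available to the receiver. Let $\fC$ be its commutant. There is a decomposition
\[
A_0=\bigoplus_xS_x\ox F_x
\]
in which the algebra is $\bigoplus_x\mathcal B(S_x)\ox I$ and $\fC=\bigoplus_xI\ox\mathcal B(F_x)$. If $P_x$ projects onto the $x$th block, then
\begin{equation}\label{eq:blocks}
\cL(Y)=\sum_x\cL^{x}(\Tr_{F_x}P_xYP_x)
\end{equation}
for some channels $\cL^{x}$. In words, the link completely dephases the label $X$ and discards $F_x$. This is a decomposition of the kind studied by Koashi and Imoto \cite{KI}.

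Conjugation by a unitary in $\fC$ leaves $I(\cdot,\cL)$ unchanged. Averaging over these unitaries, we may choose $\sigma=\bigoplus_xq_x\,\alpha_x\ox I/\dim F_x$, with $q_x>0$ and faithful states $\alpha_x$. Put $K=\bigoplus_xF_x$, and let $\Gamma^{K\to A_0}$ be the channel that measures $x$ and appends $\alpha_x$. All states of $K$ or $K^n$ below are block diagonal in the labels. On such states $\Gamma$ is reversed by measuring $x$ and discarding $S_x$.

Purify $\Gamma^{\ox n}\tau$ with a reference that records the labels. Then \eqref{eq:blocks} gives
\begin{equation}\label{eq:value}
I(\Gamma^{\ox n}\tau,\cL^{\ox n})=I(X^n;G^n)+\sum_i\mathbb E\,I(\alpha_{X_i},\cL^{X_i}),
\end{equation}
where label $x$ produces the output $\beta_x=\cL^{x}\alpha_x$. For a single-site state $\rho=\Gamma\tau$, define
\[
\Delta(\rho)=H(\tau)-I(X;G).
\]

\begin{theorem}[Good assisted inputs]\label{thm:rigidE}
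For every channel $\cL$, each optimal input has the form $\Gamma\tau$ and has output $\beta$. Every good sequence satisfies $\rho\approx\Gamma^{\ox n}\tau$ for some states $\tau$ on $K^n$.
\end{theorem}

\begin{proof}
Take $\Phi=\cL^c$ and $\pi=\sigma$ in Lemma~\ref{lem:recover}. We first show that the fixed points of $\Psi$ lie in the range of $\Gamma$.

The operators $L_b=(\langle b|\ox I)V$, for a basis $\{|b\rangle\}$ of $G$, are Kraus operators of $\cL^c$. If $R_j$ are Kraus operators of $\cR$, then $W_{jb}=R_jL_b$ are Kraus operators of $\Psi$. Following Lindblad \cite{Lindblad}, note that $\Psi^*(a)=a$ implies
\[
\sum_{j,b}[a,W_{jb}]^\dagger[a,W_{jb}]=\Psi^*(a^\dagger a)-a^\dagger a .
\]
The right side has mean zero in the faithful fixed state $\sigma$, so $a$ commutes with every $W_{jb}$. The same holds for $a^\dagger$. Hence $a$ commutes with
\[
\sum_jW_{jb}^\dagger W_{jb'}=L_b^\dagger L_{b'}=\cL^*(|b\rangle\langle b'|),
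\]
that is, $a\in\fC$. Moreover, $\Psi(a\sigma)=a\sigma$. The fixed spaces of $\Psi$ and $\Psi^*$ have equal dimensions, so every fixed point of $\Psi$ arises in this way. It therefore lies in $\fC\sigma=\bigoplus_x\alpha_x\ox\mathcal B(F_x)$, the range of $\Gamma$.

For $\rho\in\cO$, both nonnegative terms in \eqref{eq:deficit} vanish. Thus $\cL\rho=\beta$, and $\Psi\rho=\rho$ by Fact~2. This proves the first statement.

Now let $\rho$ be good and, by Lemma~\ref{lem:support}, supported on $A_0^{\ox n}$. Then $D_A-D_E=o(n)$. The channel $\cE=\lim_k\frac1k\sum_{j=1}^k\Psi^j$ projects onto the fixed points of $\Psi$. It factors through the environment, because $\cE=\cE\Psi=(\cE\cR)\Phi$. Consequently
\[
\|\cE_{>i}\rho-\cE_{\ge i}\rho\|_1\le\|(\id-\cE)_i\Phi_{>i}\,\rho\|_1 .
\]
Lemma~\ref{lem:recover} with $\mathcal A=\id-\cE$ shows that these distances sum to $o(n)$. So $\rho\approx\cE^{\ox n}\rho$. The last state is in the range of $\Gamma^{\ox n}$, and reversing $\Gamma$ on each site gives $\tau$.
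\end{proof}

If the optimal input is unique, then \eqref{eq:value} forces every $F_x$ to be one-dimensional, and
\begin{equation}\label{eq:equiv}
\Delta(\sigma)=H(X|G).
\end{equation}
This vanishes exactly when the states $\beta_x$ are mutually orthogonal.

If $\cL$ is injective as a linear map, the optimal input is unique because the optimal output is. There is also only one block, since $\cL$ annihilates the off-diagonal blocks. Thus $H(X|G)=0$ and every good sequence satisfies $\rho\approx\sigma^{\ox n}$. This covers all nonconstant erasure, depolarizing and amplitude damping channels.

\subsection{Quantum codes}

Let $\cL$ be degradable and $f=I_c$. We say that $\cL$ has \emph{unique leakage} if $\cL^c\rho=\gamma$ for every $\rho\in\cO$.

\begin{theorem}[Good quantum inputs]\label{thm:rigidQ}
If $\cL$ is degradable and has unique leakage, every good sequence satisfies $(\cL^c)^{\ox n}\rho\approx\gamma^{\ox n}$.
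\end{theorem}

\begin{proof}
Take $\Phi=\cD$ and $\pi=\beta$ in Lemma~\ref{lem:recover}. We claim that, for operators $Y$ on $A_0$,
\begin{equation}\label{eq:kernel}
\Psi\cL Y=\cL Y\quad\Longrightarrow\quad\cL^cY=(\Tr Y)\gamma .
\end{equation}
The solutions of the left equation form a space that is closed under adjoints and contains $\sigma$. We may therefore take $Y$ Hermitian and traceless. For small $t$, the output of the state $\sigma+tY$ is recovered from its environment by $\cR$, and $\cR\gamma=\beta$. Data processing gives $D_G=D_E$ for this state, so it is optimal by \eqref{eq:deficit}. Unique leakage now gives $\cL^cY=0$.

By \eqref{eq:kernel}, there is a linear map $\mathcal K$ such that $\mathcal A=\mathcal K(\id-\Psi)$ satisfies $\mathcal A\cL=\cL^c-\gamma\Tr$. Let $\rho$ be good and supported on $A_0^{\ox n}$, and put $\omega=\cL^{\ox n}\rho$. Tracing the sites $<i$ out of $\mathcal A_i\cD_{>i}\omega$ leaves
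\[
\rho^{E_{\ge i}}-\gamma\ox\rho^{E_{>i}} .
\]
By \eqref{eq:deficit} and Lemma~\ref{lem:recover}, the trace norms of these operators sum to $o(n)$. The states $\gamma^{\ox i}\ox\rho^{E_{>i}}$, for $0\le i\le n$, form the required chain.
\end{proof}

A unique optimal input implies unique leakage. So does the condition that $\cD$ maps no two states to orthogonal states. To see this, suppose that an optimal input had output $\beta'\ne\beta$. By \eqref{eq:deficit} and Fact~2, $\Psi$ fixes $\beta'-\beta$, so $\cD$ preserves its trace norm. Then $\cD$ maps its positive and negative parts to orthogonal operators. The condition holds for erasure and amplitude damping channels with loss below $1/2$, and for incomplete qubit dephasing.

\section{Quantum interference channels}
\label{sec:qic}

We first bound the benefit that Receiver~2 can draw from correlated interference. We then combine this bound with the results of Section~\ref{sec:link}.

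\subsection{Entanglement-assisted communication}

\begin{lemma}\label{lem:gain}
Let $\Theta^{SA_2\to B}$ be a channel. Feed $\Theta^{\ox n}$ with $\omega\ox\xi$, where $T$ purifies $\xi$. Then
\[
I(T;B^n)\le\sum_iI\big(\xi_i,\Theta(\omega_i\ox\,\cdot\,)\big)+J(\omega).
\]
\end{lemma}

\begin{proof}
Let $U_i$ consist of $T$ and all copies of $A_2$ except the $i$th. It purifies $\xi_i$. The chain rule and data processing give
\[
I(T;B^n)\le\sum_iI(TB_{<i};B_i)\le\sum_iI(U_iS_{<i};B_i),
\]
where the $i$th term of the last sum is evaluated after the $i$th channel use alone. That term equals $I(U_i;B_i)+I(S_{<i};B_i|U_i)$. The system $B_iU_i$ is produced from $S_i$ and an independent state, so
\[
I(S_{<i};B_i|U_i)\le I(S_{<i};B_iU_i)\le I(S_{<i};S_i).
\]
Finally, $\sum_iI(S_{<i};S_i)=J(\omega)$.
\end{proof}

\begin{theorem}[The gain with entanglement assistance]\label{thm:ea}
Let $\cL$ be any channel.

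(a) If $\cL$ is a direct link of $\cN$ and the assisted pair $(C_E(\cL),R_2)$ is achievable, then
\[
R_2\le\max_{\rho\in\cO}\big[C_E(\cM_\rho)+\Delta(\rho)\big].
\]

(b) If $\cL$ has a unique optimal input $\sigma$, this bound reads
\begin{equation}\label{eq:main}
R_2\le C_E(\cM_\sigma)+H(X|G).
\end{equation}
Some one-sided channel with direct link $\cL$ attains equality.
\end{theorem}

\begin{proof}
(a) Take the inputs $\rho,\xi$ from Proposition~\ref{prop:multi}. Since $I(T_1;B_1^n)\le I(\rho,\cL^{\ox n})$, the sequence $\rho$ is good. By Theorem~\ref{thm:rigidE} and Lemma~\ref{lem:chain}, we may replace it by a good sequence $\Gamma^{\ox n}\tau$ and change $I(T_2;B_2^n)$ by only $o(n)$. As $J(E^n)\le J(A^n)$, equation \eqref{eq:subI} gives
\begin{equation}\label{eq:near}
J(G^n)=o(n),\qquad\frac1n\sum_iI(\Gamma\tau_i,\cL)\to C_E(\cL).
\end{equation}
The outputs are independent given the labels, so
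\[
H(\tau)\ge H(X^n)\ge I(X^n;G^n)=\sum_iI(X_i;G_i)-J(G^n).
\]
Therefore $J(\tau)\le\sum_i\Delta(\Gamma\tau_i)+o(n)$. Lemma~\ref{lem:gain} with $\Theta=\cN^{(2)}(\Gamma\ox\id)$ now yields
\[
nR_2\le\sum_i\big[C_E(\cM_{\Gamma\tau_i})+\Delta(\Gamma\tau_i)\big]+o(n).
\]
The summand is a continuous function of $\tau_i$ on a compact set. By \eqref{eq:near}, all but $o(n)$ of the states $\Gamma\tau_i$ lie in any given neighbourhood of $\cO$. This proves (a).

(b) The bound follows from \eqref{eq:equiv}. Identify the labels with $\mathbb Z_m$. If $m=1$, then $H(X|G)=0$ and treating interference as noise attains equality. Suppose that $m\ge2$. Then $\chi=I(X;G)$ is positive, since otherwise every $\alpha_x$ would be optimal by \eqref{eq:value}.

For $x\ne x'$ we have $P_xL_b^\dagger L_{b'}P_{x'}=0$. The states $\cL^c\alpha_x$ are thus orthogonal, and a measurement of $E$ reads the label. Define $\cN$ as follows. Receiver~1 gets $G$, and $E$ is measured to give $X$. Sender~2 has a classical input $X_2\in\mathbb Z_m$. Receiver~2 gets $X_2+X$ together with a symbol $Y$, which equals $X$ with probability $\chi/H(X)$ and is erased otherwise. The channel $\cM_\sigma$ is classical, so its assisted capacity is its Shannon capacity:
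\[
C_E(\cM_\sigma)=\log m-H(X|Y)=\log m-H(X|G).
\]

It remains to achieve $(C_E(\cL),\log m)$. We place a classical code on the labels, as in Shor's protocol for limited entanglement \cite{Shor}. Draw a codebook of rate $r<\chi$ with independent letters of distribution $q$. Since $I(X;G)=I(X;Y)=\chi$, some such codebook is decodable from $G^n$ and from $Y^n$, and has average letter frequencies tending to $q$. Let $\tau$ be the uniform mixture of its codewords. By \eqref{eq:value} and Fano's inequality, the input $\Gamma^{\ox n}\tau$ gives
\[
I(T_1;B_1^n)\ge n\big(C_E(\cL)-\chi+r\big)-o(n).
\]
A uniform input from Sender~2 gives
\[
I(T_2;B_2^n)=n\log m-H(X^n|Y^n)=n\log m-o(n).
\]
Apply Proposition~\ref{prop:multi} and let $r\to\chi$.
\end{proof}

The channel in part (b) exhibits Carleial's effect in full. Receiver~2 decodes the labels and subtracts them, and neither pair loses any rate.

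\subsection{Quantum communication}

\begin{theorem}[No gain for qubits]\label{thm:q}
Let $\cL$ split $\cN$, and suppose that $\cL$ is degradable and has unique leakage. If the quantum rate pair $(Q(\cL),R_2)$ is achievable, then $R_2\le Q(\cM_\sigma)$.
\end{theorem}

\begin{proof}
Take $\rho,\xi$ from Proposition~\ref{prop:multi}. By data processing, $\rho$ is good. The state of $T_2B_2^n$ depends on $\rho$ only through $(\cL^c)^{\ox n}\rho$. Theorem~\ref{thm:rigidQ} and Lemma~\ref{lem:chain} allow us to replace this state by $\gamma^{\ox n}$, so
\[
nR_2\le I_c(\xi,\cM_\sigma^{\ox n})+o(n)\le nQ(\cM_\sigma)+o(n).\qedhere
\]
\end{proof}

\subsection{Corner points and harmless interference}

\begin{corollary}\label{cor:corner}
Let $\cN$ be one-sided with direct link $\cL$.

(a) If $I(\cdot,\cL)$ has a unique maximizer $\sigma$ and $H(X|G)=0$, the largest assisted rate $R_2$ compatible with $R_1=C_E(\cL)$ is $C_E(\cM_\sigma)$.

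(b) If $\cL$ is degradable with unique leakage, and $\sigma$ maximizes $I_c(\cdot,\cL)$, the largest quantum rate $R_2$ compatible with $R_1=Q(\cL)$ is $Q(\cM_\sigma)$.
\end{corollary}

\begin{proof}
The converses are Theorems~\ref{thm:ea} and~\ref{thm:q}. For achievability, take $\rho=\sigma^{\ox n}$ in Proposition~\ref{prop:multi} and optimize over $\xi$.
\end{proof}

For two-sided channels with such links, interference is harmless only if it is already harmless as noise.

\begin{corollary}\label{cor:carleial}
Let $\cL_1,\cL_2$ be direct links for the two pairs. In each case below, let $\sigma_k$ be an optimal input of $\cL_k$, and let $\bar\cL_k$ be the channel of pair $k$ when the other sender emits her optimal input.

(a) Suppose that each link has a unique optimal assisted input and $H(X|G)=0$. Then $(C_E(\cL_1),C_E(\cL_2))$ is achievable if and only if $I(\sigma_k,\bar\cL_k)=C_E(\cL_k)$ for $k=1,2$.

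(b) Suppose that each link splits $\cN$, is degradable and has unique leakage. Then $(Q(\cL_1),Q(\cL_2))$ is achievable if and only if $Q(\bar\cL_k)=Q(\cL_k)$ for $k=1,2$.
\end{corollary}

\begin{proof}
The channel $\bar\cL_k$ is $\cL_k$ followed by further processing.

(a) If the pair is achievable, Theorem~\ref{thm:ea} gives $C_E(\bar\cL_k)\ge C_E(\cL_k)$. An optimal input of $\bar\cL_k$ is then optimal for $\cL_k$, so it equals $\sigma_k$. The other direction is Proposition~\ref{prop:multi} with $n=1$.

(b) Necessity is Theorem~\ref{thm:q}. For sufficiency, let each sender use a maximizer of $I_c(\cdot,\bar\cL_k^{\ox n})$. These inputs are good for $\cL_k$. By Theorem~\ref{thm:rigidQ} and Lemma~\ref{lem:chain}, each affects the other pair as $\sigma_k^{\ox n}$ would, up to $o(n)$. Proposition~\ref{prop:multi} completes the proof.
\end{proof}

\subsection{Sum capacity of one-sided channels}

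Let $\frac12\id\oplus\frac12\cL$ denote the channel that applies $\id$ or $\cL$ with equal probabilities and reports its choice.

\begin{theorem}[Assisted sum capacity]\label{thm:sum}
Let $\cN$ be one-sided with direct link $\cL$. Suppose that
\begin{equation}\label{eq:half}
\cL^c=\cD\big(\tfrac12\id\oplus\tfrac12\cL\big)
\end{equation}
for some channel $\cD$. For every $\lambda\ge1$, the maximum of $\lambda R_1+R_2$ over achievable assisted pairs is
\[
\max_{\rho,\xi}\big[\lambda I(\rho,\cL)+I(\xi,\cM_\rho)\big],
\]
where $\rho$ and $\xi$ are inputs to one channel use.
\end{theorem}

\begin{proof}
Achievability is Proposition~\ref{prop:multi}. For the converse, take any input on $A^n=A_1^n$ and identify $A$ with its image in $GE$. For a set $S$ of sites, strong subadditivity gives
\[
H(G^nE_S)+H(G^nE_{S^c})\ge H(A^n)+H(G^n).
\]
Subtracting both sides from $\sum_i[H(A_i)+H(G_i)]$, we obtain
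\[
J(A_SG_{S^c})+J(A_{S^c}G_S)\le J(A^n)+J(G^n).
\]
The output of $(\frac12\id\oplus\frac12\cL)^{\ox n}$ has total correlation $\mathbb E_SJ(A_SG_{S^c})$, with $S$ uniform. By \eqref{eq:half},
\[
2J(E^n)\le J(A^n)+J(G^n).
\]
Equation \eqref{eq:subI} and Lemma~\ref{lem:gain}, applied to $\Theta=\Lambda'$, now give
\begin{align*}
I(T_1;B_1^n)&\le\sum_iI(\rho_i,\cL)-J(E^n),\\
I(T_2;B_2^n)&\le\sum_iI(\xi_i,\cM_{\rho_i})+J(E^n).
\end{align*}
Add these with weights $\lambda$ and $1$, and use Proposition~\ref{prop:multi}.
\end{proof}

The classical Gaussian counterpart of this formula requires a weak cross link \cite{Sason}. Condition \eqref{eq:half} concerns the direct link alone, and every degradable link satisfies it. For an erasure link that transmits with probability $t$, the channel $\frac12\id\oplus\frac12\cL$ transmits with probability $(1+t)/2$ and $\cL^c$ with probability $1-t$. Thus \eqref{eq:half} holds whenever $t\ge1/3$.

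\subsection{An example}

Let $0<t<1/2$. Sender~1 sends a qubit and Sender~2 sends a bit $x_2$. One of three things happens, and Receiver~2 is told which.
\begin{itemize}
\item With probability $t$, Receiver~1 gets the qubit and Receiver~2 gets $x_2$.
\item With probability $t$, the qubit is measured in the standard basis, and Receiver~2 gets both $x_2$ and the outcome $z$.
\item With probability $1-2t$, the qubit is measured in the same way, and Receiver~2 gets only $x_2\oplus z$.
\end{itemize}
In the last two cases Receiver~1 gets an erasure symbol. The channel is one-sided, and its direct link is an erasure channel with $I(\rho,\cL)=2tH(\rho)$.

Without entanglement, Carleial's strategy works. Sender~1 uses a binary erasure code of rate close to $t$, both receivers decode it, and Receiver~2 subtracts $z$. This achieves $(t,1)$. Entanglement can double the first rate, but the direct link is injective, and Corollary~\ref{cor:corner} shows that the corner point is $(2t,2t)$. For $t=0.1$, raising $R_1$ from $0.1$ to $0.2$ lowers the best $R_2$ from $1$ to $0.2$.

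The same channel shows that the threshold $t\ge1/3$ is sharp. Let $h\le1$ be the entropy of $z$ for the input $\rho$, so that $H(\rho)\le h$. Treating interference as noise gives a sum rate of at most
\[
2th+1-(1-2t)h\le\max\{1,4t\}.
\]
For $t<1/3$ this is less than the achievable sum $1+t$. Hence the formula of Theorem~\ref{thm:sum} can fail at every erasure probability strictly between $2/3$ and $1$.

\section{Discussion}
\label{sec:discussion}

A classical code can achieve capacity while occupying an exponentially small part of its input space, and very strong interference exploits this sparsity. Theorem~\ref{thm:rigidE} confines such structure in an assisted code to the parts of the input that the link dephases or discards. Theorem~\ref{thm:rigidQ} shows that, for a degradable link with unique leakage, the structure of a quantum code is hidden from the environment.

Several questions remain. We proved that Theorem~\ref{thm:ea} is tight only for links with a unique optimal input. When $H(X|G)>0$ it gives the largest gain over all cross links, which need not be the gain for a given one. We do not know whether Theorem~\ref{thm:q} holds for a direct link that does not split the channel. Finally, apart from Theorem~\ref{thm:sum}, our converses concern a pair that operates at capacity. It would be interesting to know how quickly the gain can grow as that pair gives up rate.

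\appendix

We use standard entropy inequalities, the gentle measurement lemma and random coding for classical-quantum channels as presented in \cite{Wilde}. We also use the following results.

\medskip\noindent{\bf Fact 1 (continuity \cite{Winter})\ \ }
If $\frac12\|\omega^{BC}-\omega'^{BC}\|_1\le\epsilon\le1$, then
\[
|H(B|C)_\omega-H(B|C)_{\omega'}|\le2\epsilon\log\dim B+g(\epsilon),
\]
where $g(\epsilon)=(1+\epsilon)\log(1+\epsilon)-\epsilon\log\epsilon$.

\medskip\noindent{\bf Fact 2 (recovery \cite{JRSWW})\ \ }
Let $\Phi$ be a channel, and let $\pi$ and $\nu=\Phi\pi$ be faithful states. There is a fixed probability measure $\mu$ on $\mathbb R$ such that the channel
\[
\cR(Y)=\int\pi^{\frac{1+is}2}\,\Phi^*\!\big(\nu^{-\frac{1+is}2}Y\nu^{-\frac{1-is}2}\big)\,\pi^{\frac{1-is}2}\,d\mu(s)
\]
satisfies, for every state $\omega$,
\begin{align*}
D(\omega\|\pi)-D(\Phi\omega\|\nu)&\ge-2\log\|\sqrt\omega\sqrt{\cR\Phi\omega}\|_1\\
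&\ge\big(\tfrac12\|\omega-\cR\Phi\omega\|_1\big)^2 .
\end{align*}
The formula shows that $\cR\nu=\pi$. It also shows that the recovery channel for $\id\ox\Phi$ and a faithful product state $\pi'\ox\pi$ is $\id\ox\cR$.

\medskip\noindent{\bf Fact 3 (codes with a prescribed input)\ \ }
Every rate below $I(\rho,\cL)$ is achieved by assisted codes whose input state on $m$ uses is $\rho^{\ox m}$ \cite{HDW}. Every rate below $I_c(\rho,\cL)$ is achieved by random entanglement generation codes whose input state, averaged over the code, approaches $\rho^{\ox m}$ in trace norm \cite{Devetak,YHD}. At rate zero, a random eigenvector of $\rho^{\ox m}$ serves for either task.

\begin{thebibliography}{99}

\bibitem{Carleial} A.~B. Carleial, ``A case where interference does not reduce capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, pp.~569--570, 1975.

\bibitem{SFWSH} I.~Savov, O.~Fawzi, M.~M. Wilde, P.~Sen, and P.~Hayden, ``Quantum interference channels,'' 2011, arXiv:1102.2955.

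\bibitem{FHSSW} O.~Fawzi, P.~Hayden, I.~Savov, P.~Sen, and M.~M. Wilde, ``Classical communication over a quantum interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, pp.~3670--3691, 2012.

\bibitem{Sen} P.~Sen, ``Achieving the Han--Kobayashi inner bound for the quantum interference channel by sequential decoding,'' 2011, arXiv:1109.0802.

\bibitem{HMW} C.~Hirche, C.~Morgan, and M.~M. Wilde, ``Polar codes in network quantum information theory,'' 2014, arXiv:1409.7246.

\bibitem{CNS} S.~Chakraborty, A.~Nema, and P.~Sen, ``Novel one-shot inner bounds for unassisted fully quantum channels via rate splitting,'' preprint, 2021.

\bibitem{QS} Y.~Quek and P.~W. Shor, ``Quantum and super-quantum enhancements to two-sender, two-receiver channels,'' 2017, arXiv:1701.03813.

\bibitem{HMAD} J.~Hawellek, A.~Mohan, H.~Aghaee, and C.~Deppe, ``The interference channel with entangled transmitters,'' 2024, arXiv:2411.10067.

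\bibitem{Costa} M.~H.~M. Costa, ``On the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, pp.~607--615, 1985.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, pp.~3992--4002, 2016.

\bibitem{SV} S.~Shamai and S.~Verd\'u, ``The empirical distribution of good codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, pp.~836--846, 1997.

\bibitem{LS} D.~Leung and G.~Smith, ``Continuity of quantum channel capacities,'' \emph{Commun. Math. Phys.}, vol.~292, pp.~201--215, 2009.

\bibitem{DMTL} G.~De~Palma, M.~Marvian, D.~Trevisan, and S.~Lloyd, ``The quantum Wasserstein distance of order 1,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, pp.~6627--6643, 2021.

\bibitem{BSST} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, pp.~2637--2655, 2002.

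\bibitem{Devetak} I.~Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~44--55, 2005.

\bibitem{DS} I.~Devetak and P.~W. Shor, ``The capacity of a quantum channel for simultaneous transmission of classical and quantum information,'' \emph{Commun. Math. Phys.}, vol.~256, pp.~287--303, 2005.

\bibitem{YHD} J.~Yard, P.~Hayden, and I.~Devetak, ``Capacity theorems for quantum multiple-access channels: Classical-quantum and quantum-quantum capacity regions,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, pp.~3091--3113, 2008.

\bibitem{ESW} T.~Eggeling, D.~Schlingemann, and R.~F. Werner, ``Semicausal operations are semilocalizable,'' \emph{Europhys. Lett.}, vol.~57, pp.~782--788, 2002.

\bibitem{Ahlswede} R.~Ahlswede, ``Multi-way communication channels,'' in \emph{Proc. 2nd Int. Symp. Information Theory}, Tsahkadsor, 1971, pp.~23--52.

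\bibitem{KI} M.~Koashi and N.~Imoto, ``Operations that do not disturb partially known quantum states,'' \emph{Phys. Rev. A}, vol.~66, 022318, 2002.

\bibitem{Lindblad} G.~Lindblad, ``A general no-cloning theorem,'' \emph{Lett. Math. Phys.}, vol.~47, pp.~189--196, 1999.

\bibitem{Shor} P.~W. Shor, ``The classical capacity achievable by a quantum channel assisted by limited entanglement,'' \emph{Quantum Inf. Comput.}, vol.~4, pp.~537--545, 2004.

\bibitem{Sason} I.~Sason, ``On achievable rate regions for the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, pp.~1345--1356, 2004.

\bibitem{Wilde} M.~M. Wilde, \emph{Quantum Information Theory}, 2nd~ed. Cambridge University Press, 2017.

\bibitem{Winter} A.~Winter, ``Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol.~347, pp.~291--313, 2016.

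\bibitem{JRSWW} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter, ``Universal recovery maps and approximate sufficiency of quantum relative entropy,'' \emph{Ann. Henri Poincar\'e}, vol.~19, pp.~2955--2978, 2018.

\bibitem{HDW} M.-H. Hsieh, I.~Devetak, and A.~Winter, ``Entanglement-assisted capacity of quantum multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, pp.~3078--3090, 2008.

\end{thebibliography}

\end{document}
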